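# How Much Does Vertex Dominance Add to Cutting Planes?

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum clique solvers can ignore a vertex once they have rejected another vertex that dominates it. Existing certificates for this technique add constraints that the input does not imply. We ask whether these constraints make cutting planes proofs of optimality shorter.

For branch and bound with colouring bounds and domination pruning, they are unnecessary: every run has a plain cutting planes certificate with polynomial overhead. Constraints between vertices that dominate each other can also be eliminated, from any cutting planes proof. In general, however, the saving is exponential. We construct graphs on which optimality has polynomial-size cutting planes proofs from the dominance constraints, but requires $2^{|V|^{\varepsilon}}$ lines without them, for a constant $\varepsilon>0$. The lower bound allows reuse of lines and arbitrary coefficients, but no new variables.

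## 1. Introduction

Take a five-cycle $a,b,c,d,e$ and add a vertex $f$ adjacent to $a$ and $b$. Any clique containing $f$ remains a clique when $a$ is added, so in looking for a largest clique we may insist that $x_a\ge x_f$. This constraint is harmless, but it is not implied, since it excludes the clique $\{b,f\}$. No proof system that derives only implied constraints can justify it.

McCreesh and Prosser (2016) turned this observation into *lazy global domination*, which speeds up their clique solver by orders of magnitude on some graphs. Gocht et al. (2020) certified many clique solvers with cutting planes. Bogaerts, Gocht, McCreesh, and Nordström (2023) identified lazy global domination as lying outside that method, and certified it with their dominance-based strengthening rule.

However, a certificate need not derive the constraints that the solver used. It only has to prove that no larger clique exists, and cutting planes can always do that. This raises a quantitative question, which does not appear to have been studied: *can vertex dominance be eliminated from cutting planes proofs at polynomial cost?*

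Results on the full proof system do not answer this. With linear orders, that system is equivalent to the quantified calculus $G_1$ (Kołodziejczyk & Thapen, 2024), and it is exponentially stronger than cutting planes by the lower bound of Pudlák (1997). Those arguments use the ability to define new variables. Vertex dominance introduces no variables, and adds only binary clauses that can be read off from the graph.

### 1.1 Our Contribution

The answer depends on how the constraints are used.

- Runs of colouring-based branch and bound with domination pruning have plain cutting planes certificates with polynomial overhead (Theorem 3). Domination may be local to a search node, and ties need not be broken consistently.
- Constraints between mutually dominating vertices, which break symmetries of the graph, can be eliminated from any cutting planes proof (Theorem 4).
- One-sided dominance constraints can shorten cutting planes proofs exponentially (Theorem 6).

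The last result is the main one. We show that a dominating vertex can act as an extension variable that is unavailable without the dominance constraints.

The lower bound follows the plan of dag-like lifting from resolution width (Garg, Göös, Kamath, & Sokolov, 2020). It borrows the use of sunflower-type lemmas from Lovett et al. (2022) and de Rezende and Vinyals (2025), and the line-by-line removal of exceptional inputs from Haken and Cook (1999). These arguments divide the variables between two players. Our construction has variables that neither player can set alone, so we split each inequality into three parts and track two of them simultaneously.

After preliminaries in Section 2, we prove the simulations in Section 3. Section 4 constructs the separating graphs, Section 5 proves the lower bound, and Section 6 concludes.

## 2. Preliminaries

A *cutting planes* derivation from a set $\Phi$ of integer linear inequalities starts from $\Phi$ and the bounds $0\le x\le1$. A step either takes a non-negative integer combination of two earlier lines, or passes from $\sum_i da_ix_i\ge c$ to $\sum_i a_ix_i\ge\lceil c/d\rceil$ for an integer $d>0$. Both rules are sound at all integer points. A *refutation* derives $0\ge1$, and *size* means total bit length.

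Cutting planes polynomially simulates resolution, and it derives $\sum_{i\in I}x_i\le1$ from the pairwise constraints $x_i+x_j\le1$ in polynomial size (Cook, Coullard, & Turán, 1987). Its steps remain valid when integer affine forms are substituted for the variables. We also need a version of the classical argument for lifting cuts from a face (Schrijver, 1980).

**Lemma 1.** *Let $\varphi$ be an integer affine form and $H\ge1$ an integer. If $\Phi\cup\{\varphi\le0\}$ has a refutation of size $S$, then $\varphi\ge1$ has a derivation from $\Phi\cup\{\varphi\ge1-H\}$ of size polynomial in $S$, $H$ and the size of $\varphi$.*

*Proof.* Let $H=1$. Replace each line $\psi\ge c$ by $\psi+\lambda\varphi\ge c$, with an integer $\lambda\ge0$ depending on the line. Take $\lambda=1$ for $-\varphi\ge0$, which becomes trivial, and $\lambda=0$ for the other axioms. Linear combinations carry over. Before a division by $d$, add copies of $\varphi\ge0$ so that $d$ divides $\lambda$. The last line becomes $\lambda\varphi\ge1$, where we may assume $\lambda\ge1$, and we divide by $\lambda$. All the values $\lambda$ have polynomial bit length.

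For general $H$, apply this in turn to $\varphi+H-1,\dots,\varphi+1,\varphi$. ∎

Bogaerts et al. (2023) also allow a constraint to be derived by refuting its negation. By Lemma 1, such steps can be removed at polynomial cost if they are not nested and the derived constraints have polynomially bounded coefficients. We make no claim about other uses of them.

For a graph $G=(V,E)$ with clique number $\omega$, let $\mathrm{Opt}(G)$ consist of
$$x_u+x_v\le1\quad(u\ne v,\ uv\notin E),\qquad \sum_{v\in V}x_v\ge\omega+1 .$$
A vertex $u$ *dominates* $v$ if $N(v)\setminus\{u\}\subseteq N(u)\setminus\{v\}$. Equivalently, every non-neighbour of $u$ outside $\{u,v\}$ is a non-neighbour of $v$. This relation is transitive.

Fix a linear order $\succ$ on $V$ in which vertices of larger degree are larger. Let $\mathrm{Dom}(G)$ contain $x_u\ge x_v$ whenever $u$ dominates $v$ and $u\succ v$. These are the constraints derived by Bogaerts et al. (2023), each with a witness that swaps two variables. If $u$ dominates $v$ but not conversely, then $u\succ v$ automatically.

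## 3. Two Cases in Which Cutting Planes Suffices

### 3.1 Lazy Global Domination

**Definition 2 (Domination search).** A *call* receives a clique $C$ and a set $R_0$ of common neighbours of $C$. The first call receives $\emptyset$ and $V$. The call makes $C$ the incumbent if $C$ is the largest clique so far, sets $R=R_0$, and then repeatedly does one of the following.

- It *branches* on $u\in R$, by making the call $(C\cup\{u\},R\cap N(u))$ and then deleting $u$ from $R$.
- It deletes a vertex of $R$ that is dominated in $G[R_0]$ by a vertex on which this call has branched.

It may return once $R$ is covered by $j$ independent sets, where $|C|+j$ is at most the size of the incumbent.

Domination in $G$ implies domination in induced subgraphs, so this includes the solver of McCreesh and Prosser (2016).

The usual certificate records, after branching on $u$, that $u$ is not chosen. We instead record that *some vertex incompatible with $u$ is chosen*, which also excludes the vertices that $u$ dominates. This resembles the simulation of tree-like proofs by shallower dag-like proofs due to Krajíček (1994).

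**Theorem 3.** *If a domination search on $G$ makes $T$ calls, then $\mathrm{Opt}(G)$ has a cutting planes refutation of size $T\cdot|V|^{O(1)}$.*

*Proof.* When a call branches on $u$, let $I(u)$ consist of $u$ and those non-neighbours of $u$ that it dominates in $G[R_0]$. Put
$$X(u)=R_0\setminus\bigl(N(u)\cup I(u)\bigr).$$
By the definition of domination, $I(u)$ is independent. Moreover, if $v=u$ or $u$ dominates $v$ in $G[R_0]$, then every vertex of $X(u)$ is distinct from $v$ and non-adjacent to it.

We attach to each call a set $Z$ such that $V$ is covered by $Z$, $R_0$, and $|C|$ independent sets. The first call has $Z=\emptyset$. A child made by branching on $u$ gets $Z\cup X(u)\cup(R_0\setminus R)$, with $I(u)$ as its additional independent set.

We show by induction that each call derives the clause $\bigvee_{w\in Z}x_w$. Along the way, for each deleted vertex $v$, it derives
$$\overline{x}_v\lor\bigvee_{w\in Z}x_w. \tag{1}$$
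After the child for $u$ returns, resolve its clause with the earlier clauses (1) to obtain $\bigvee_{w\in Z\cup X(u)}x_w$. Resolving with non-edge clauses then gives (1) for $u$ and for every vertex that $u$ dominates.

When the call returns, the vertices outside $Z\cup(R_0\setminus R)$ are covered by $|C|+j\le\omega$ independent sets. The at-most-one constraints for these sets and $\sum_v x_v\ge\omega+1$ yield $\bigvee_{w\in Z\cup(R_0\setminus R)}x_w$. Resolving with (1) completes the induction. Each call contributes polynomial size, and the first call derives the empty clause. ∎

### 3.2 Mutual Domination

Two vertices dominate each other exactly when swapping them is an automorphism. Let $\mathrm{Sym}(G)\subseteq\mathrm{Dom}(G)$ contain the constraints between such vertices.

**Theorem 4.** *If $\mathrm{Opt}(G)\cup\mathrm{Sym}(G)$ has a cutting planes refutation of size $S$, then $\mathrm{Opt}(G)$ has one of size polynomial in $S$ and $|V|$.*

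*Proof.* Mutual domination is an equivalence relation. Each class is a clique or an independent set, and between two classes either all edges are present or none are. For $\theta\in[0,1)$, define a substitution as follows.

- In a clique class $\{v_0,\dots,v_{s-1}\}$, replace every variable by $x_{v_{\lfloor\theta s\rfloor}}$.
- In any other class, replace the $\succ$-largest variable by the sum over the class, and the others by $0$.

The bounds, the non-edge constraints and $\mathrm{Sym}(G)$ become trivial inequalities or at-most-one constraints on independent sets. The sum $\sum_v x_v$ becomes a form $f_\theta$ whose coefficients are non-negative and sum to $|V|$. Lemma 1, with $\varphi=\omega+1-f_\theta$, therefore derives $f_\theta\le\omega$ from the non-edge constraints.

The substitution is constant on each of at most $|V|$ intervals, whose lengths are multiples of $1/|V|!$. Since $\int_0^1f_\theta\,d\theta=\sum_v x_v$, a weighted sum of the derived inequalities gives $\sum_v x_v\le\omega$. ∎

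## 4. Graphs on Which Dominance Helps

### 4.1 The Construction

Fix $d$. Let $F$ be an unsatisfiable $d$-CNF formula over $z_1,\dots,z_n$ such that some assignment falsifies exactly one clause. Write $J_C$ for the set of indices of the variables in a clause $C$.

Put $r=n^4$ and $D=n^{16}$. For each $z_j$ create a *block* of $r$ *slots*, each containing $D$ *positions*. Let $P$ be the set of all positions. We first define a binary constraint satisfaction problem (CSP), with these variables.

| Variable | One for each | Value |
|---|---|---|
| $\mathsf A_s$ | slot $s$ | a pair $(i,c)$ of a position in $s$ and a *label* $c\in\{0,1\}$ |
| $\mathsf B_j$ | block $j$ | a position in block $j$ |
| $\mathsf Y_i$ | position $i$ | $0$, $1$ or $*$ |
| $\mathsf T_C$ | clause $C$ | a tuple $t=(t_j)_{j\in J_C}$, with $t_j$ a slot of block $j$ |
| $\mathsf L_{C,t}$ | clause $C$ and tuple $t$ | an element of $\{0,1\}^{J_C}$ |

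The constraints are as follows.

- (C1) If $\mathsf B_j=i$ and $i$ lies in slot $s$, then $\mathsf A_s$ has position $i$.
- (C2) For $i$ in block $j$, we have $\mathsf Y_i=*$ if and only if $\mathsf B_j=i$.
- (C3) If $\mathsf A_s=(i,c)$, then $\mathsf Y_i\ne1-c$.
- (C4) Entry $j$ of $\mathsf T_C$ is the slot containing $\mathsf B_j$.
- (C5) Entry $j$ of $\mathsf L_{C,t}$ is the label of $\mathsf A_{t_j}$.
- (C6) If $\mathsf T_C=t$, then $\mathsf L_{C,t}$ satisfies $C$.

Thus $z_j$ is represented by the label at the position selected by $\mathsf B_j$, and the CSP is unsatisfiable. The variables $\mathsf Y_i$ copy all the labels *except* the selected ones.

An *atom* is a variable together with a value. Two atoms *clash* if they give one variable different values, or together violate a constraint. We write $a_i^c$ for the atom $\mathsf A_s=(i,c)$ and $y_i^c$ for $\mathsf Y_i=c$.

Let $M$ be the number of CSP variables and put $W=|P|+1$. The graph $G_F$ has $W$ copies of every atom, and two *light* vertices $u_i^0,u_i^1$ for every position $i$. All pairs are adjacent except:

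- copies of clashing atoms;
- $u_i^0$ and $u_i^1$;
- $u_i^c$ and any copy of $a_i^{1-c}$ or $y_i^{1-c}$.

This graph has $n^{O(1)}$ vertices. A clique contains copies of at most $M-1$ atoms and at most $|P|$ light vertices.

Both bounds are attained together. Take $z$ falsifying only $C_0$, and in block $j$ use $z_j$ for all labels, unselected $\mathsf Y$-values and light vertices. Satisfy (C1)–(C5) and omit $\mathsf T_{C_0}$. It follows that $\omega+1=WM$.

**Theorem 5.** *For fixed $d$, sufficiently large $n$, and $F$ as above:*

*(a) If $F$ has a cutting planes refutation of size $S$, then $\mathrm{Opt}(G_F)\cup\mathrm{Dom}(G_F)$ has one of size polynomial in $S$ and $n$.*

*(b) If $k\ge d$ is an integer and $F$ has no resolution refutation of width at most $54k$, then every cutting planes refutation of $\mathrm{Opt}(G_F)$ has more than $2^k/(16k+4)$ lines.*

We prove (a) in Section 4.2 and (b) in Section 5. First we deduce the separation.

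**Theorem 6.** *There are $\varepsilon>0$ and infinitely many graphs $G$ such that $\mathrm{Opt}(G)\cup\mathrm{Dom}(G)$ has a cutting planes refutation of size $|V|^{O(1)}$, whereas every cutting planes refutation of $\mathrm{Opt}(G)$ has at least $2^{|V|^\varepsilon}$ lines.*

*Proof.* Ben-Sasson and Wigderson (2001) give bipartite graphs of left degree $5$ whose pigeonhole formulas have $n$ variables and require resolution width $\Omega(n)$. Delete pigeon clauses until the remaining pigeons form a minimal set that cannot be matched. This does not decrease the required width, and matching all but one pigeon falsifies exactly one clause.

By Hall's theorem and minimality, these pigeons outnumber their neighbouring holes. Adding the pigeon clauses to the at-most-one constraints for those holes gives a polynomial-size cutting planes refutation. Now apply Theorem 5 with $k=\Omega(n)$. ∎

### 4.2 Short Proofs with Dominance Constraints

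*Proof of Theorem 5(a).* The copies of an atom dominate each other. Identify each atom with the variable of its $\succ$-largest copy, and each light vertex with its variable.

The light variables sum to at most $W-1$. So the objective constraint and the dominance constraints between copies show that $W$ times the sum of all atoms is at least $W(M-1)+1$. Divide by $W$. With the at-most-one constraints, this gives that exactly one atom of each CSP variable is true.

The non-neighbours of $u_i^c$ are $u_i^{1-c}$ and the copies of $a_i^{1-c}$ and $y_i^{1-c}$. All of these are non-neighbours of both $a_i^c$ and $y_i^c$, which have further non-neighbours as well. Hence $\mathrm{Dom}(G_F)$ contains $u_i^c\ge a_i^c$ and $u_i^c\ge y_i^c$. For the linear forms $\delta_i^c=u_i^c-y_i^c$, we obtain
$$\delta_i^c\ge0,\qquad \delta_i^c\ge a_i^c+y_i^*-1,\qquad \delta_i^0+\delta_i^1\le y_i^*. \tag{2}$$

Let $\zeta_j^c$ be the sum of the $\delta_i^c$ over block $j$. The atom $y_i^*$ clashes with every value of $\mathsf B_j$ other than $i$, so it is at most the atom $\mathsf B_j=i$. Therefore
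$$\zeta_j^0\ge0,\qquad\zeta_j^1\ge0,\qquad\zeta_j^0+\zeta_j^1\le1. \tag{3}$$

For a clause $C=\bigvee_{j\in J_C}(z_j=c_j)$, put $\varphi=\sum_{j\in J_C}\zeta_j^{c_j}$. Assume $\varphi\le0$. Then (2) gives $a_i^{c_j}+y_i^*\le1$ for every $j\in J_C$ and every $i$ in block $j$.

Any choice of values $\mathsf B_j=i_j$ for $j\in J_C$ now unit propagates to a conflict. Indeed, (C2) gives $y_{i_j}^*$ and (C1) then gives $a_{i_j}^{1-c_j}$, after which (C4) and (C5) force a violation of (C6). There are polynomially many choices, so the assumption has a polynomial-size refutation. Lemma 1 derives $\varphi\ge1$.

Together with (3), this gives every clause of $F$ and every bound with $\zeta_j^1$ in place of $z_j$. Make the same substitution in the refutation of $F$. ∎

## 5. The Lower Bound

We walk backwards through a supposed short refutation. At each line we keep a small partial assignment with many completions that violate the line. We first make "many" precise.

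### 5.1 Large Families and Closed Sets

A family $\mathcal G$ *covers* a family $\mathcal F$ if every member of $\mathcal F$ contains a member of $\mathcal G$. We call $\mathcal F$ *$q$-small* if it has a cover whose *weight* $\sum_{G\in\mathcal G}q^{|G|}$ is at most $1/2$, and *$q$-large* otherwise. Such a cover cannot contain $\emptyset$.

Park and Pham (2024) proved that there is an absolute constant $K$ with the following property. Suppose $\mathcal F$ is $q$-large and its members have at most $m$ elements, where $m\ge2$. Then a random set that includes each element independently with probability $\min(1,Kq\log m)$ contains a member of $\mathcal F$ with probability at least $1/2$.

An *$(m,Q)$-space* consists of $m\ge2$ disjoint *cells* of $Q$ elements. A *transversal* has exactly one element in each cell, and a *partial transversal* has at most one.

**Lemma 7.** *Let $\mathcal F$ be a $q$-large family of partial transversals, and let $t$ be a positive integer with $KtqQ\log m\le1$. A uniformly random transversal contains a member of $\mathcal F$ with probability at least $1-2^{-t}$.*

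*Proof.* Taking the union of $t$ independent samples gives this bound for a random set of rate $1/Q$. Replace the contents of its cells, one at a time, by single uniform elements.

Given the other cells, success is either certain or equivalent to meeting some subset $U$ of the current cell. Since $|U|/Q\ge1-(1-1/Q)^{|U|}$, no replacement lowers the probability of success. ∎

A *level* in an $(m,Q)$-space consists of a set $\Omega$ of transversals and a real function $f$ on transversals. Put $q=54m^2/Q$. For a partial transversal $\sigma$, let $\tau(\sigma)$ be the least $\theta$ such that
$$\{X\setminus\sigma: X\in\Omega,\ X\supseteq\sigma,\ f(X)\le\theta\}$$
is $q$-large, or $\infty$ if there is none. When $\tau(\sigma)$ is finite, write
$$\mathcal R(\sigma)=\{X\in\Omega:X\supseteq\sigma,\ f(X)\le\tau(\sigma)\}.$$

The family defined by the strict inequality $f(X)<\tau(\sigma)$ is $q$-small. Fix a cover $\mathcal G(\sigma)$ of it that has weight at most $1/2$ and consists of sets disjoint from $\sigma$. Call $\sigma\subseteq X$ *closed in $X$* if $X$ contains no member of $\mathcal G(\sigma)$. Then
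$$X\in\Omega\text{ and }\sigma\text{ closed in }X\quad\Longrightarrow\quad\tau(\sigma)\le f(X). \tag{4}$$

A *chain in $X$* starts from $\emptyset$ and builds a subset of $X$ by two kinds of step. A *free* step adds any one new element. A *forced* step adds a member of $\mathcal G(\sigma)$ to the current set $\sigma$.

Call $X$ *tame* if every chain in $X$ with $e$ free and $g$ forced elements has $g\le k+e/2$. Let $\mathrm{cl}(\sigma,X)$ be obtained from $\sigma\subseteq X$ by forced steps within $X$, chosen by a fixed rule, until the set is closed. For tame $X$,
$$|\mathrm{cl}(\sigma,X)|\le k+\tfrac32|\sigma|. \tag{5}$$

**Lemma 8.** *At most a $2^{-k}$ fraction of all transversals are not tame.*

*Proof.* Mark each element of a chain as free, as the first of a forced step, or as a later one. There are at most $3^{e+g}$ patterns of marks.

A free step has at most $mQ$ choices, and a forced step of size $a$ has at most $q^{-a}$. So at most $(mQ)^eq^{-g}$ chains have a given pattern. Each lies in a random transversal with probability at most $Q^{-e-g}$.

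A chain violating tameness has $g>k$ and $e<2g$. The expected number of these is at most
$$\sum_{g>k}\ \sum_{e<2g}(3m)^e(18m^2)^{-g}\le\sum_{g>k}2^{-g}=2^{-k}.\qquad∎$$

### 5.2 Splitting a Line into Three Parts

Assume the hypothesis of Theorem 5(b), which implies $k\le n$. Suppose that $\mathrm{Opt}(G_F)$ has a refutation with lines $1,\dots,S$, where $S(4k+1)\le2^k/4$.

By the characterisation of width due to Atserias and Dalmau (2008), there is a non-empty family $\mathcal H$ of partial assignments to $z_1,\dots,z_n$ with three properties. It is closed under taking subassignments. No member falsifies a clause of $F$. Every member extends within $\mathcal H$ to any larger domain of size at most $54k$.

We use three kinds of transversal.

- A *labelling* $A$ picks a pair $(i,c)$ in each slot. Its space has parameters $(rn,2D)$, with $q_A=27n^{-6}$.
- A *selection* $b$ picks a position in each block. Its space has parameters $(n,rD)$, with $q_B=54n^{-18}$.
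- A *background* is a vector $Y\in\{0,1\}^P$, viewed in a $(|P|,2)$-space.

For a partial labelling $\sigma$, let $\mathrm{pos}(\sigma)$ be its set of positions. A partial selection $\pi\subseteq\mathrm{pos}(\sigma)$ *induces* the assignment that gives $z_j$ the label at the position of $\pi$ in block $j$.

Call $\pi$ *safe for $\sigma$* if $\pi\subseteq\mathrm{pos}(\sigma)$ and the induced assignment is in $\mathcal H$. Say that $Y$ *fits* $(\sigma,\pi)$ if, for every $(i,c)\in\sigma$, we have $Y_i=0$ when $i\in\pi$ and $Y_i=c$ otherwise.

Define an integer point $x(A,b,Y)$ as follows. Light vertices get $0$, and all copies of an atom get the same value. The atoms of $\mathsf A_s$ and $\mathsf L_{C,t}$ are set from $A$, respecting (C5). The atoms of $\mathsf B_j$ and $\mathsf T_C$ are set from $b$, respecting (C4). Finally,
$$y_i^*=[i\in b],\qquad y_i^1=Y_i,\qquad y_i^0=1-Y_i-[i\in b].$$
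The last value can be $-1$, which is harmless because the rules are sound at all integer points. At these points, line $\ell$ takes the form
$$\alpha_\ell(A)+\beta_\ell(b)+\gamma_\ell(Y)\ge0.$$
For the last line we take $\alpha_S=\beta_S=0$ and $\gamma_S=-1$.

**Fact 9.** *If $b\subseteq\mathrm{pos}(A)$ and $Y$ fits $(A,b)$, then any axiom violated by $x(A,b,Y)$ comes from (C6), for a clause falsified by the induced assignment.*

Indeed, the point is then Boolean, has coordinate sum $WM$, and encodes values satisfying (C1)–(C5).

### 5.3 Generic Labellings

Create a level of selections $[\ell,h]$, with function $\beta_\ell$, for each line $\ell$ and each $0\le h\le4k$. Order these levels lexicographically. The first has all selections as its set $\Omega$. Each later level keeps those members of the previous level that are tame for it. By Lemma 8, all these sets have density at least $3/4$. Subscripts indicate the level.

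For sets $\pi,\eta$ of at most $4k$ positions and a selection $b\supseteq\pi\cup\eta$, put
$$\mathrm{out}_{\ell,h,\pi,\eta}(b)=\mathrm{cl}_{\ell,h}\bigl(\pi\cup\mathrm{cl}_{\ell,0}(\eta,b),\,b\bigr).$$
If $b$ is tame for $[\ell,0]$ and $[\ell,h]$, then (5) shows that this set has at most $18k$ elements.

A *probe* is one of these maps, the pointwise union of two of them, or the map restricting $b$ to the blocks $J_C$ of a clause $C$.

**Definition 10 (Request).** A *request* consists of:

- a level $\lambda$ of selections, and a partial selection $\mu$ with $|\mu|\le18k$ and $\tau_\lambda(\mu)<\infty$;
- a set $U$ of at most $4k$ positions;
- a probe $I$ that is defined and satisfies $|I(b)|\le36k$ throughout $\mathcal R_\lambda(\mu)$.

A labelling $A$ is *generic* if, for every request with $\mu$ safe for $A$, there is $b\in\mathcal R_\lambda(\mu)$ such that
$$b\subseteq\mathrm{pos}(A),\qquad(b\setminus\mu)\cap U=\emptyset,\qquad I(b)\text{ is safe for }A.$$

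**Lemma 11.** *At least $3/4$ of all labellings are generic.*

*Proof.* Fix a request and an assignment $\rho\in\mathcal H$ on the blocks of $\mu$. For each $b\in\mathcal R_\lambda(\mu)$, choose a total assignment $z^b\supseteq\rho$ whose restriction to the blocks of $\mu\cup I(b)$ is in $\mathcal H$. This is possible because there are at most $54k$ such blocks.

For each $b$ with $(b\setminus\mu)\cap U=\emptyset$, label the positions of $b\setminus\mu$ according to $z^b$. Let $\mathcal F$ be the resulting family of partial labellings.

We claim that $\mathcal F$ is $2q_B$-large. Otherwise, erase the labels in a witnessing cover. The result has $q_B$-weight at most $1/4$. Adding the singletons from $U$ costs at most $4kq_B\le1/4$ and covers every $b\setminus\mu$ with $b\in\mathcal R_\lambda(\mu)$. This contradicts the definition of $\tau_\lambda(\mu)$.

Since $2q_B\cdot2D=216/n^2$, Lemma 7 shows that a random labelling contains a member of $\mathcal F$, except with probability $2^{-\Omega(n^2/\log n)}$. There are only $2^{O(n\log n)}$ choices of a request and $\rho$. A labelling that succeeds for all of them is generic, as we may take $\rho$ to be the assignment induced on $\mu$. ∎

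Now create a level of labellings $[\ell]$, with function $\alpha_\ell$, for each line $\ell$. The first has the generic labellings as its set. Each later level again keeps the tame members of the previous one. These sets have density at least $1/2$.

In both spaces, a set of density at least $1/2$ is $q$-large, since a cover of weight at most $1/2$ covers density at most $\sum_GQ^{-|G|}<1/2$. Hence $\tau(\emptyset)$ is finite at every level.

### 5.4 Passing a Core to the Premises

**Definition 12 (Core).** A *core* for line $\ell$ is a pair $(\sigma,\pi)$ such that $|\sigma|\le4k$, the partial selection $\pi$ is safe for $\sigma$, and both $\tau_\ell(\sigma)$ and $\tau_{\ell,0}(\pi)$ are finite. Two pairs $(\sigma,\pi)$ and $(\sigma',\pi')$ are *compatible* if $\pi$ and $\pi'$ contain the same elements of $\mathrm{pos}(\sigma)\cap\mathrm{pos}(\sigma')$.

Compatibility is what will let us keep one background throughout the walk. The next lemma achieves it without letting cores grow.

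**Lemma 13.** *Let $(\sigma,\pi)$ be a core for an inferred line $\ell$, and let $A\in\mathcal R_\ell(\sigma)$. There is $b\in\mathcal R_{\ell,0}(\pi)$ such that each premise $p$ of $\ell$ has a core $(\sigma',\pi')$, compatible with $(\sigma,\pi)$, satisfying*
$$\sigma'\subseteq A,\qquad\tau_p(\sigma')\le\alpha_p(A),\qquad\tau_{p,0}(\pi')\le\beta_p(b).$$

*Proof.* The labelling $A$ is generic. For each premise $p$, it belongs to $\Omega_p$ and is tame for $[p]$. All requests below use $U=\mathrm{pos}(\sigma)$.

Obtain $b$ from the request with level $[\ell,0]$, with $\mu=\pi$, and with the union of the probes $\mathrm{out}_{p,4k,\pi,\emptyset}$ over the premises. This is a legitimate request, since members of $\Omega_{\ell,0}$ are tame for all earlier levels.

Fix a premise $p$. We grow two chains in rounds: one for level $[p]$, with current set $\sigma'\subseteq A$, and one for level $[p,0]$, with current set $\eta$. Initially $\sigma'=\eta=\emptyset$, $h=4k$ and $\tilde b=b$. At the start of each round:

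1. $\tilde b\in\Omega_{p,h}$ is tame for $[p,0]$ and $[p,h]$, and $\beta_p(\tilde b)\le\beta_p(b)$;
2. $\pi\cup\eta\subseteq\tilde b\subseteq\mathrm{pos}(A)$, and $\tilde b\cap\mathrm{pos}(\sigma)=\pi$;
3. the set $\mu=\mathrm{out}_{p,h,\pi,\eta}(\tilde b)$ is safe for $A$.

*Extending the chains.* Replace $\eta$ by $\mathrm{cl}_{p,0}(\eta,\tilde b)$. Add to $\sigma'$, by free steps, any missing elements of $A$ at the positions of $\eta$. Then replace $\sigma'$ by $\mathrm{cl}_p(\sigma',A)$.

If $\pi\cap\mathrm{pos}(\sigma')\subseteq\eta$, stop. Otherwise add the missing positions of $\pi\cap\mathrm{pos}(\sigma')$ to $\eta$ by free steps. In either case $\pi\cup\eta\subseteq\mu$.

*Bounding their sizes.* Every position added freely to one chain was earlier forced in the other. So if the chains have $g_A$ and $g_B$ forced elements, the tameness of $A$ and $\tilde b$ gives
$$g_A\le k+g_B/2,\qquad g_B\le k+g_A/2.$$
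Hence $g_A,g_B\le2k$, and $|\sigma'|,|\eta|\le4k$ throughout.

*Starting the next round.* Every round that does not stop adds a new element of $\pi$ to $\eta$. There are therefore at most $4k$ such rounds, and $h\ge1$ in each of them.

By (4), we have $\tau_{p,h}(\mu)\le\beta_p(\tilde b)$. Make the request with level $[p,h]$, this set $\mu$, and the probe $\mathrm{out}_{p,h-1,\pi,\eta}$ for the updated $\eta$. It is legitimate because $|\mu|\le18k$, and because members of $\mathcal R_{p,h}(\mu)$ contain $\pi\cup\eta$ and are tame for all earlier levels. Let $\tilde b$ be the resulting selection, and decrease $h$ by one. Conditions 1–3 hold again.

*Stopping.* Put $\pi'=\eta$. Both current sets are closed, so (4) gives the two required inequalities. We have $\pi'\subseteq\mu$ and $\pi'\subseteq\mathrm{pos}(\sigma')$, so $\pi'$ is safe for $\sigma'$. The stopping condition gives $\pi\cap\mathrm{pos}(\sigma')\subseteq\pi'$, and condition 2 gives $\pi'\cap\mathrm{pos}(\sigma)\subseteq\pi$. This is compatibility. ∎

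### 5.5 Choosing the Background

No choice so far has depended on $Y$. For each line $\ell$ and each core $(\sigma,\pi)$ for it, we define some *plans*. A plan assigns to every $A\in\mathcal R_\ell(\sigma)$ a pair $(\sigma_A,\pi_A)$, compatible with $(\sigma,\pi)$, with $\sigma_A\subseteq A$.

If $\ell$ is an axiom, there is one plan. Let $C$ be the clause of the axiom if it comes from (C6), and any clause otherwise. Obtain $b_A$ from the request with level $[\ell,0]$, with $\mu=\pi$ and $U=\mathrm{pos}(\sigma)$, and with the probe for $C$. Assign the pair $(A,b_A)$.

If $\ell$ has premises $p_1,p_2$, possibly equal, fix for each $A$ a selection $b_A$ and cores as in Lemma 13. There is a plan for each real $\theta$. It assigns the core for $p_1$ if $\alpha_{p_1}(A)+\beta_{p_1}(b_A)<\theta$, and the core for $p_2$ otherwise. As $\theta$ varies, at most $(2D)^{rn}+1$ distinct plans arise.

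Over all lines and cores, there are $2^{O(n^5\log n)}$ plans.

**Lemma 14.** *There is a background $Y$ such that, whenever $Y$ fits a core, it fits some pair assigned by each plan for that core.*

*Proof.* Fix a plan for $(\sigma,\pi)$. Given that $Y$ fits $(\sigma,\pi)$, compatibility means that fitting $(\sigma_A,\pi_A)$ only prescribes the values of $Y$ at the positions of $\sigma_A\setminus\sigma$.

These prescriptions form a $2q_A$-large family of partial backgrounds. Otherwise, take a witnessing cover and replace each member $G$ by all the at most $2^{|G|}$ ways of labelling its positions. This would cover $\{A\setminus\sigma:A\in\mathcal R_\ell(\sigma)\}$ with $q_A$-weight at most $1/2$, which is impossible.

By Lemma 7, a random $Y$ obeys one of the prescriptions, except with probability $2^{-\Omega(n^6/\log n)}$. A union bound over all plans finishes the proof. ∎

*Proof of Theorem 5(b).* Fix $Y$ as in Lemma 14. Call line $\ell$ *bad* if it has a core $(\sigma,\pi)$ that $Y$ fits and for which
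$$\tau_\ell(\sigma)+\tau_{\ell,0}(\pi)+\gamma_\ell(Y)<0.$$
The last line is bad, with core $(\emptyset,\emptyset)$. Consider the first bad line $\ell$ and such a core. Every point $x(A,b,Y)$ with $A\in\mathcal R_\ell(\sigma)$ and $b\in\mathcal R_{\ell,0}(\pi)$ violates $\ell$.

Suppose $\ell$ is an axiom. Then $Y$ fits some pair $(A,b_A)$ from its plan. The induced assignment lies in $\mathcal H$ when restricted to $J_C$, so it satisfies $C$. By Fact 9, the point $x(A,b_A,Y)$ satisfies $\ell$, a contradiction.

Suppose instead that $\ell$ is inferred. Use the plan with $\theta=-\gamma_{p_1}(Y)$, and choose $A$ such that $Y$ fits the assigned core. This core belongs to a premise $p$ violated by $x(A,b_A,Y)$. For $p_1$ this follows from the choice of $\theta$, and for $p_2$ it follows from soundness. The inequalities of Lemma 13 now show that $p$ is bad. This contradicts the choice of $\ell$. ∎

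**Remark 15.** The same proof applies to the direct CNF encoding of the CSP, with one variable per atom. Now add, for each position, a variable $u_i$ and the clauses
$$a_i^1\to u_i,\qquad y_i^1\to u_i,\qquad a_i^0\to\overline u_i,\qquad y_i^0\to\overline u_i.$$
The upper bound of Section 4.2 then applies, with $u_i^1=u_i$ and $u_i^0=1-u_i$. So cutting planes proofs can be shortened exponentially by new variables that each occur in just four binary clauses, all of whose resolvents were already present. Variables of this shape underlie bounded variable addition (Manthey, Heule, & Biere, 2012; Przybocki, Subercaseaux, & Heule, 2026).

## 6. Conclusion

Vertex dominance can be removed at polynomial cost when it only prunes a colouring-based search, or only breaks the symmetry between interchangeable vertices. It cannot be removed in general once the dominance constraints take part in counting arguments. Thus a strengthening rule that only swaps two variables already gives an exponential advantage over cutting planes on maximum clique instances.

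Our graphs are artificial and the exponent $\varepsilon$ is small, so it would be interesting to find a natural separating family. It is also open whether the lower bound survives proofs by contradiction of constraints with large coefficients. Finally, the certificates of Theorem 3 require some domination tests that a lazy solver would skip, and we have not measured their cost in practice.

## References

Atserias, A., & Dalmau, V. (2008). A combinatorial characterization of resolution width. *Journal of Computer and System Sciences*, 74(3).

Ben-Sasson, E., & Wigderson, A. (2001). Short proofs are narrow—resolution made simple. *Journal of the ACM*, 48(2).

Bogaerts, B., Gocht, S., McCreesh, C., & Nordström, J. (2023). Certified dominance and symmetry breaking for combinatorial optimisation. *Journal of Artificial Intelligence Research*, 77, 1539–1589.

Cook, W., Coullard, C. R., & Turán, G. (1987). On the complexity of cutting-plane proofs. *Discrete Applied Mathematics*, 18(1).

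de Rezende, S. F., & Vinyals, M. (2025). Lifting with colourful sunflowers. In *CCC 2025*.

Garg, A., Göös, M., Kamath, P., & Sokolov, D. (2020). Monotone circuit lower bounds from resolution. *Theory of Computing*, 16.

Gocht, S., McBride, R., McCreesh, C., Nordström, J., Prosser, P., & Trimble, J. (2020). Certifying solvers for clique and maximum common (connected) subgraph problems. In *CP 2020*.

Haken, A., & Cook, S. A. (1999). An exponential lower bound for the size of monotone real circuits. *Journal of Computer and System Sciences*, 58(2).

Kołodziejczyk, L. A., & Thapen, N. (2024). The strength of the dominance rule. In *SAT 2024*. arXiv:2406.13657.

Krajíček, J. (1994). Lower bounds to the size of constant-depth propositional proofs. *Journal of Symbolic Logic*, 59(1).

Lovett, S., Meka, R., Mertz, I., Pitassi, T., & Zhang, J. (2022). Lifting with sunflowers. In *ITCS 2022*.

Manthey, N., Heule, M. J. H., & Biere, A. (2012). Automated reencoding of Boolean formulas. In *HVC 2012*.

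McCreesh, C., & Prosser, P. (2016). Finding maximum k-cliques faster using lazy global domination. In *SoCS 2016*. arXiv:1408.6485.

Park, J., & Pham, H. T. (2024). A proof of the Kahn–Kalai conjecture. *Journal of the American Mathematical Society*, 37(1).

Przybocki, B., Subercaseaux, B., & Heule, M. J. H. (2026). Automated reencoding meets graph theory. arXiv:2603.27774.

Pudlák, P. (1997). Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic*, 62(3).

Schrijver, A. (1980). On cutting planes. *Annals of Discrete Mathematics*, 9.
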